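# Sharp Variance Comparison of REINFORCE and PGPE under Optimal Baselines

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhao, Hachiya, Niu and Sugiyama proved that parameter-based exploration (PGPE) has smaller gradient variance than REINFORCE on long trajectories, provided that no baseline is used and the rewards are positive and close to each other. With optimal baselines they compared only upper bounds. In this paper, we prove the comparison itself for optimal baselines and arbitrary bounded rewards, with or without discounting. We first bound the variance of REINFORCE from below, for every constant baseline, in terms of the variance of the return. For the standard-deviation parameter, where a lower bound was left open, this needs no assumption on the states or the dynamics. We then derive a criterion for PGPE to have the smaller variance. The criterion is optimal up to universal constants for the deviation parameter, and also for the mean parameter when the features are normalized or contain an intercept. Finally, we obtain exact asymptotics in discounted problems and extend the lower bound to non-Gaussian policies.

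## 1 Introduction

A policy gradient method can explore by perturbing each action, as in *REINFORCE* [17], or by perturbing the policy parameter once per episode, as in *PGPE* [13]. The score of REINFORCE has one term for each of the $T$ time steps, whereas the score of PGPE does not depend on $T$. One therefore expects PGPE to be more stable on long trajectories.

Zhao et al. [18] gave a theorem to this effect. Suppose that rewards lie in $[\alpha,\beta]$ with $\alpha>0$, and let $C_T$ and $D_T$ bound the sum of squared state norms from below and above. Their Theorem 3 states that, without baselines, PGPE has the smaller variance once $C_T\alpha^2-D_T\beta^2/(2\pi)$ is large enough. This requires $\beta/\alpha<\sqrt{2\pi}$. Moreover, the variance detected in this way comes from the common offset of the rewards, which a baseline removes. For the *optimal baseline*, their Theorem 7 gives two upper bounds, and these do not order the two variances. They also left open a lower bound for the deviation parameter.

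To our knowledge, later work has not closed this gap. Upper bounds are known for broad policy classes [10, 11, 16]. For linear-quadratic systems without a baseline, there are lower bounds on the second moment [12] and exact variance formulas [6]. Limit laws for likelihood-ratio estimators are available for ergodic chains [4]. Cramér–Rao bounds [7, 8] apply also to GPOMDP [2], whose variance stays bounded in $T$ for discounted problems with bounded score variance [11], so they cannot detect the growth in question. Recent studies of language models derive linear growth in $T$ with a baseline [15], and an advantage for parameter-space exploration [19], by treating the return and the score as approximately independent.

The dependence between return and score is the main difficulty. The centered return may be supported where the score is almost zero. It may also be inversely proportional to the score, which makes the estimator almost constant.

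The goal of this paper is to determine how much variance such dependence can remove. We first give an upper bound for PGPE and a lower bound for REINFORCE, both with optimal baselines, and deduce a comparison that holds at each finite $T$ (Theorems 1–3). We then construct problems on which both bounds are attained simultaneously, up to constants (Theorem 4). For example, take a terminal reward with range $W$ and small variance $v$, and a Gaussian policy with unit noise and unit-norm features. The least possible variance of REINFORCE has order $Tv^3/W^4$, whereas the independence approximation predicts $Tv$. Finally, we treat discounted problems with unbounded states (Theorem 5) and general policies (Theorem 6).

Our proofs use small-ball estimates for martingales. The upper estimate follows the comparison-function approach of Lee, Peres and Smart [9] and Armstrong and Zeitouni [1]. That a varying conditional variance changes the small-ball exponent was shown in [5]. We combine this approach with a lower estimate that also accounts for the direction of the score.

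## 2 Policy Gradient Estimators

In this section, we fix the setting and recall the two estimators.

### 2.1 Problem Formulation

Consider a Markov decision problem (MDP) with a standard Borel state space, real actions, and a feature map $\phi$ with values in $\mathbb R^\ell$. The analysis of [18] has $\phi(s)=s$. For $0<\gamma\le1$, the return is

$$R=\sum_{t=1}^T\gamma^{t-1}r(s_t,a_t,s_{t+1}).$$

The variance of a random vector means the trace of its covariance matrix.

For a parameter block $x$ with score $S_x$, both methods average $(R-b)S_x$ over $N$ independent episodes, where $b\in\mathbb R$ is a baseline. The estimate has variance $V_x(b)/N$, where

$$V_x(b)=\mathbf{Var}[(R-b)S_x].$$

We write $V_x^*=\min_bV_x(b)$. A lower bound on $V_x^*$ thus covers every baseline, including $b=0$.

### 2.2 The REINFORCE Estimator

The parameter is $\theta=(\mu,\sigma)$. Actions are $a_t=\mu^\top\phi(s_t)+\sigma\xi_t$, with independent standard normal $\xi_t$. The scores are

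$$S_\mu=\frac1\sigma\sum_{t=1}^T\xi_t\phi(s_t),\qquad S_\sigma=\frac1\sigma\sum_{t=1}^T(\xi_t^2-1).$$

We denote by $v$ the variance of $R$ under this policy.

### 2.3 The PGPE Estimator

The parameter is $\rho=(\eta,\tau)$. A standard normal vector $z\in\mathbb R^\ell$ is drawn once per episode, and actions are $a_t=\sum_i(\eta_i+\tau_iz_i)\phi_i(s_t)$. The scores have components

$$(S_\eta)_i=z_i/\tau_i,\qquad (S_\tau)_i=(z_i^2-1)/\tau_i.$$

We denote by $\tilde v$ the variance of $R$ under this scheme, and put $B=\sum_i\tau_i^{-2}$ and $\tau_0=\min_i\tau_i$.

## 3 Variance of Gradient Estimates with Optimal Baselines

In this section, we bound the two variances and compare them. Each result uses some of the following assumptions.

**Assumption (A):** The $t$-th term of the return lies in a fixed interval of length $\Delta_t$.

**Assumption (B):** Under REINFORCE, $\mathbb E\|\phi(s_t)\|^2<\infty$, and there are constants $c_t$ with
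$$\mathbb E\big[\|\phi(s_t)\|^2\mid s_1,a_1,\dots,s_{t-1},a_{t-1}\big]\ge c_t^2 .$$

**Assumption (C):** There are an orthogonal projection $\Pi$ and constants $c>0$, $\kappa\ge1$ such that, almost surely under REINFORCE,
$$c^2\le\|\Pi\phi(s_t)\|^2\le\kappa c^2\quad\text{for all }t.$$

Rewards in $[\alpha,\beta]$, of either sign, satisfy (A) with $\Delta_t=(\beta-\alpha)\gamma^{t-1}$. A terminal reward has $\Delta_t=0$ for $t<T$. Assumption (C) holds with $\kappa=1$ if the features have constant norm. It also holds with $\kappa=1$ if one feature is a nonzero constant, whatever the others are.

Let $W=\sum_t\Delta_t$. For real $m\in(0,T]$, let

$$w(m)=\sum_{t=T-\lceil m\rceil+1}^{T}\Delta_t$$

be the range of the last $\lceil m\rceil$ terms of the return. We define the *effective length*

$$m_\kappa(v)=\sup\big\{m\in(0,T]:\ w(m)^2(m/T)^{1/(2\kappa)}\le v\big\}.$$

In this section $v,\tilde v>0$. The letter $K$ denotes a universal positive constant, and $K_\kappa$ one that depends only on $\kappa$. Their values may change between occurrences. All proofs are in the Appendix.

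We begin with PGPE. Put $L=\log(eW^2/\tilde v)$ and

$$U_\eta=\tilde v\,(B+L/\tau_0^2),\qquad U_\tau=\tilde v\,(B+L^2/\tau_0^2).$$

**Theorem 1.** *Under Assumption (A),*

$$V_\eta^*\le\min\{W^2B/4,\ 4U_\eta\},\qquad V_\tau^*\le\min\{W^2B/2,\ 40U_\tau\},\qquad V_\rho^*\le44U_\tau .$$

The bound $W^2B/4$ replaces the factor $\beta^2-\alpha^2$ in [18, Theorem 7] by $(\beta-\alpha)^2/4$. The bounds involving $U_\eta$ and $U_\tau$ also adapt to the actual variability of the return.

Our main estimate concerns REINFORCE. Put $\lambda=(\kappa^3-1)/(2\kappa)$, so that $\lambda=0$ when $\kappa=1$.

**Theorem 2.** *Under Assumption (A),*

$$V_\sigma^*\ge\frac{v\,m_1(v)}{K\sigma^2}.$$

*Under Assumptions (A) and (C),*

$$V_\mu^*\ge\frac{c^2\,v\,m_\kappa(v)}{K_\kappa\sigma^2}\left(\frac{m_\kappa(v)}{T}\right)^{\lambda}.$$

*For baselines that are bounded functions of $s_1$, the same bounds hold with $v$ replaced by $\mathbb E[\mathbf{Var}(R\mid s_1)]$, when this is positive.*

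The constants do not depend on the dimension or the dynamics. Since $w(m)\le W$, we always have $m_\kappa(v)\ge T(v/W^2)^{2\kappa}$. Hence

$$V_\sigma^*\ge\frac{Tv}{K\sigma^2}\Big(\frac v{W^2}\Big)^2,\qquad V_\mu^*\ge\frac{c^2Tv}{K_\kappa\sigma^2}\Big(\frac v{W^2}\Big)^{\kappa^3+2\kappa-1}.$$

Combining the two theorems gives the comparison.

**Theorem 3.** *Under Assumption (A), we have $V_\sigma^*>V_\tau^*$ and $V_\theta^*>V_\rho^*$ whenever*

$$v\,m_1(v)\ge K\sigma^2U_\tau .$$

*Under Assumptions (A) and (C), we have $V_\mu^*>V_\eta^*$ whenever*

$$c^2\,v\,m_\kappa(v)\,(m_\kappa(v)/T)^\lambda\ge K_\kappa\sigma^2U_\eta .$$

The inequality $V_\theta^*>V_\rho^*$ compares the full gradients with exactly the optimal baselines defined in [18]. Its only structural assumption is that rewards are bounded.

## 4 Tightness and Extensions

In this section, we show that the criterion of Theorem 3 is optimal for $\kappa=1$. We then relax the assumptions on the states and on the policy.

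### 4.1 Tightness of the Comparison

**Theorem 4.** *Let $T\ge2$, and let $\Delta_1,\dots,\Delta_T\ge0$ satisfy $\Delta_1\le2W/3$. Fix any $\ell$, $c$, $\theta$, $\rho$, and any $v,\tilde v\in(0,W^2/K]$. There is an MDP satisfying (A), with $\|\phi\|\equiv c$ and return variances $v$ and $\tilde v$, in which*

$$V_\mu^*\le Kc^2v\,m_1(v)/\sigma^2\quad\text{and}\quad V_\eta^*\ge U_\eta/K .$$

*There is another such MDP in which*

$$V_\sigma^*\le Kv\,m_1(v)/\sigma^2\quad\text{and}\quad V_\tau^*\ge U_\tau/K .$$

Thus, if the criterion for the deviation parameter, or for the mean parameter with $\kappa=1$, fails by a large enough universal factor, the corresponding inequality is reversed on some MDP. The condition on $\Delta_1$ holds for terminal rewards, and for per-step rewards with $\gamma\ge1/2$.

### 4.2 Discounted Problems

Under (B), write $C_n=\sum_{t\le n}c_t^2$ and $D_n=\sum_{t\le n}\mathbb E\|\phi(s_t)\|^2$. The next theorem has explicit constants and allows states that are unbounded or close to zero.

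**Theorem 5.** *Under Assumptions (A) and (B), for $1\le n<T$ and $\omega=\sum_{t=n}^T\Delta_t$,*

$$\sigma\sqrt{V_\mu^*}\ \ge\ (\sqrt v-\omega)\sqrt{C_T-C_n}-\frac\omega2\sqrt{D_n}.$$

*Under (A) alone, the same bound holds for $V_\sigma^*$ with $C_j=D_j=2j$.*

*Suppose that $\gamma<1$ and $r$ is bounded, and let $v_\infty$ be the variance of the infinite-horizon return under REINFORCE. Then*

$$\lim_{T\to\infty}\frac{V_\sigma^*}{T}=\frac{2v_\infty}{\sigma^2},\qquad\liminf_{T\to\infty}\frac{V_\mu^*}{C_T}\ge\frac{v_\infty}{\sigma^2},$$

*where the second statement assumes (B) and $C_T\to\infty$. If $v_\infty=0$, then $V_\sigma^*\to0$.*

By Theorem 1, the variance of PGPE stays bounded in this setting. So for the deviation parameter, PGPE wins by an unbounded factor in every discounted MDP with bounded rewards and $v_\infty>0$. The same holds for the mean parameter when $C_T\to\infty$. No relation between $\alpha$, $\beta$, $C_T$ and $D_T$ is needed.

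### 4.3 General Policies

Now let the policy and the action space be arbitrary. Put $\psi_t=\nabla_\theta\log p(a_t\mid s_t,\theta)$ and $S_\theta=\sum_t\psi_t$.

**Theorem 6.** *Assume (A). Suppose that, conditionally on $s_1,a_1,\dots,s_{t-1},a_{t-1}$, the vector $\psi_t$ has mean zero, $\|\psi_t\|^2$ has mean in $[c^2,\kappa c^2]$, and $\|\psi_t\|^3$ has mean at most $Mc^3$. For each $u\in(0,1/4]$ there is $T_0=T_0(u,\kappa,M)$ such that $T\ge T_0$ and $v\ge uW^2>0$ imply*

$$\frac{c^2Tv\,u^{\kappa^3+2\kappa-1}}{K_\kappa}\le V_\theta^*\le\frac{\kappa c^2TW^2}{4}.$$

Under these moment conditions and for constant baselines, this proves the linear growth that [15, 19] obtain by approximation. The threshold $T_0$ does not depend on the number of parameters.

## 5 Illustration

The table evaluates the effective length for three reward structures. In the range covered by Theorem 4, its last column is the exact order of the least possible value of $\sigma^2V_\sigma^*$, and of $\sigma^2V_\mu^*/c^2$ when $\kappa=1$.

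| Rewards | $m_1(v)$ | Least variance |
|---|---|---|
| Terminal | $Tv^2/W^4$ | $Tv^3/W^4$ |
| $\Delta_t=\Delta$, with $Tv^2\ge\Delta^4$ | $\asymp(Tv^2/\Delta^4)^{1/5}$ | $T^{1/5}v^{7/5}\Delta^{-4/5}$ |
| $\Delta_t=\Delta\gamma^{t-1}$, with $\gamma<1$, $T\ge2n_0$ | between $T-n_0$ and $T$ | $Tv$ |

Here $n_0$ is the least integer with $\Delta\gamma^{n_0}/(1-\gamma)\le\sqrt v$. The order $Tv$ predicted by independence is guaranteed in the last row. In the first two rows it can be too large by an arbitrary factor.

Next consider the toy problem of [18, Section 5.1]. There $s_1$ is standard normal, $s_{t+1}$ is $s_t+a_t$ plus Gaussian noise of variance $1/4$, and $r=1+\exp(-s^2/2-a^2/2)$. Assumption (B) holds with $c_t^2=1/4$.

We also have $v_\infty>0$. Otherwise the value function would be constant almost everywhere. Since transitions have densities, $r(s_1,a_1)$ would then be constant, which is false.

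Theorem 5 therefore shows that, for every policy parameter, the variance of REINFORCE with the optimal baseline grows at least linearly in $T$. Theorem 1 gives $V_\eta^*\le B/(4(1-\gamma)^2)$ for all $T$. This proves the separation suggested by the simulations in [18].

## 6 Conclusions

We proved a variance comparison between REINFORCE and PGPE that survives the subtraction of optimal baselines and allows arbitrary bounded rewards. The effective length $m_1(v)$ measures, up to constants, how much of the noise in the REINFORCE score cannot be cancelled by the return.

The results have some limits. We do not claim that the exponents for $\kappa>1$ are optimal. As in [18], each method is evaluated on the gradient of its own objective. Our lower bounds do not cover GPOMDP or baselines that depend on intermediate states, and a comparison for those estimators remains to be found.

## Appendix

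We start with an elementary estimate. Let $Z_j$ be either $\sum_{t\le j}\xi_t$ or $\sum_{t\le j}(\xi_t^2-1)$. Then, for all $j\ge1$ and $x>0$,

$$K^{-1}\min\{1,x/\sqrt j\}\le\mathbb P(|Z_j|\le x)\le Kx/\sqrt j. \tag{1}$$

It suffices to show that the density of $Z_j$ has order $j^{-1/2}$ on $[-\sqrt j/2,\sqrt j/2]$. This is clear in the Gaussian case. By Stirling's formula, the $\chi^2(j)$ density at $j$ equals $e^{-\vartheta}/(2\sqrt{\pi j})$ with $0<\vartheta<1/(6j)$. Moving from $j$ to $j(1+y)$ changes its logarithm by

$$\tfrac j2\big(\log(1+y)-y\big)-\log(1+y),$$

which is less than $1$ in absolute value when $|y|\le1/(2\sqrt j)$.

Below, $\|\cdot\|$ is the Euclidean norm and $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$.

## A Proof of Theorem 1

We use Gaussian concentration [3, Theorem 5.6]: a $1$-Lipschitz function of $z$ exceeds its mean by more than $t$ with probability at most $e^{-t^2/2}$. Concentration was used to bound centered zeroth-order estimators by Shamir [14].

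*Proof.* Taking $b$ at the midpoint of the range of $R$ gives $|R-b|\le W/2$. Since $\mathbb E\|S_\eta\|^2=B$ and $\mathbb E\|S_\tau\|^2=2B$, the bounds $W^2B/4$ and $W^2B/2$ follow.

Now take $b=\mathbb ER$. Let $\mathbb Q$ be the probability measure with density $(R-b)^2/\tilde v$, which is at most $e^{L-1}$. For $p\in\{2,4\}$, put $F_p=(\sum_i|z_i|^p/\tau_i^2)^{1/p}$. Using $(z_i^2-1)^2\le z_i^4+1$, we get

$$V_\eta(b)\le\tilde v\,\mathbb E_{\mathbb Q}F_2^2,\qquad V_\tau(b)\le\tilde v\,(B+\mathbb E_{\mathbb Q}F_4^4).$$

The function $F_p$ is $\tau_0^{-2/p}$-Lipschitz, with $\mathbb EF_2\le B^{1/2}$ and $\mathbb EF_4\le(3B)^{1/4}$. Let $A_p=\tau_0^{2/p}(F_p-\mathbb EF_p)_+$. Concentration and the density bound give

$$\mathbb Q(A_p^2/2>L-1+y)\le e^{-y}\qquad(y\ge0).$$

Hence $\mathbb E_{\mathbb Q}A_p^2\le2L$ and $\mathbb E_{\mathbb Q}A_p^4\le4(L^2+1)\le5L^2$. Here $L>2$ because $\tilde v\le W^2/4$. By $(x+y)^p\le2^{p-1}(x^p+y^p)$,

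$$V_\eta(b)\le\tilde v(2B+4L/\tau_0^2),\qquad V_\tau(b)\le\tilde v(25B+40L^2/\tau_0^2).$$

Both bounds use the same $b$, and $U_\eta\le U_\tau$. Adding them gives the bound on $V_\rho^*$. □

## B Proof of Theorem 2

Let $S$ be a square-integrable random vector. For a unit vector $e$, let $P$ be the projection onto $e^\perp$, and put

$$\chi(e)=\mathbb E\big[\|PS\|^2/\|S\|^2\big],$$

with $0/0=0$. For $\varepsilon\in(0,1]$ and $K_0\ge1$, we consider the two conditions

$$\mathbb P(\|S\|^2\le\varepsilon'T)\le K_0(\varepsilon')^{1/(2\kappa)}\quad\text{for all }\varepsilon'\ge\varepsilon, \tag{2}$$

$$\mathbb P(\|S\|^2\le\varepsilon T)+\chi(e)\ge\varepsilon^{\kappa^2/2}/K_0\quad\text{for all unit }e. \tag{3}$$

Lemma 1 turns these conditions into a variance bound. Lemmas 2 and 3 are used to verify them.

**Lemma 1.** *Let $0<m\le T$, and assume (2) and (3) with $\varepsilon=m/(4T)$. Let $R$ be bounded. Suppose that there is a $\sigma$-field $\mathcal G$ such that $\mathbb E[\|S\|^2\mid\mathcal G]\ge m$ and $R$ lies in a $\mathcal G$-measurable interval of length $w$. Then, for every $b$, the variance $V=\mathbf{Var}[(R-b)S]$ satisfies*

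$$\mathbf{Var}(R)\le K_1\left[\frac Vm\Big(\frac Tm\Big)^{\lambda}+w^2\Big(\frac mT\Big)^{1/(2\kappa)}\right], \tag{4}$$

*where $K_1\ge1$ depends only on $K_0$ and $\kappa$.*

*Proof.* Put $Y=R-b$, $X=YS$ and $g=\mathbb EX$, so that $\|X-g\|_{L^2}=\sqrt V$. Let $E=\{\|S\|\le\sqrt m/2\}$ and $p=\mathbb P(E)$.

**The return where the score is small.** Let $Y_0$ be the distance from $b$ to the interval containing $R$. It is $\mathcal G$-measurable, and $Y_0\le|Y|\le Y_0+w$. With $p_{\mathcal G}=\mathbb P(E\mid\mathcal G)$,

$$m\,\mathbb E[Y_0^21_E]=m\,\mathbb E[Y_0^2p_{\mathcal G}]\le\mathbb E[Y_0^2p_{\mathcal G}\|S\|^2]\le\mathbb E[p_{\mathcal G}\|X\|^2]\le(\sqrt V+\|g\|\sqrt p)^2 .$$

The last step is the triangle inequality, with $p_{\mathcal G}\le1$ and $\mathbb Ep_{\mathcal G}=p$. Consequently,

$$\|Y1_E\|_{L^2}\le w\sqrt p+\frac{\sqrt V+\|g\|\sqrt p}{\sqrt m}. \tag{5}$$

**The size of the gradient.** We have

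$$\|g\|\sqrt p\le\sqrt V+\|X1_E\|_{L^2}\le\sqrt V+\tfrac12\sqrt m\,\|Y1_E\|_{L^2}.$$

Substituting (5) and rearranging gives $(\|g\|-w\sqrt m)_+^2\,p\le9V$.

If $g\ne0$, take $e=g/\|g\|$. The vector $X$ lies on the line spanned by $S$. For $S\neq0$, the distance from $g$ to this line is $\|g\|\|PS\|/\|S\|$. Thus $\|g\|^2\chi(e)\le V$. Adding the two inequalities and using (3), we obtain

$$\|g\|\le w\sqrt m+\big(10K_0V\varepsilon^{-\kappa^2/2}\big)^{1/2}. \tag{6}$$

This also holds when $g=0$.

**The return where the score is large.** On $E^c$ we have $|Y|\le2\|X-g\|/\sqrt m+\|g\|/\|S\|$. By (2),

$$\mathbb E[\|S\|^{-2}1_{E^c}]\le\sum_{j\ge0}\frac{K_0(4^{j+1}\varepsilon)^{1/(2\kappa)}}{4^j\varepsilon T}\le\frac{16K_0\varepsilon^{1/(2\kappa)}}m .$$

Combining this with (5) and $p\le K_0\varepsilon^{1/(2\kappa)}$ gives

$$\|Y\|_{L^2}\le3\sqrt{V/m}+\big(w+5\|g\|/\sqrt m\big)\big(K_0\varepsilon^{1/(2\kappa)}\big)^{1/2}.$$

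Insert (6) and square. Since $\kappa^2/2-1/(2\kappa)=\lambda\ge0$ and $\mathbf{Var}(R)\le\mathbb EY^2$, inequality (4) follows. □

**Lemma 2.** *There is $\delta=\delta(\kappa)\in(0,1]$ with the following property. Let $\varepsilon\in(0,1]$. Suppose that, for all $h\in[\delta\varepsilon^\kappa T,2T]$ and all unit $e$,*

$$\mathbb E\exp\Big(-\frac{\|S\|^2}{2\kappa h}\Big)\le2\Big(\frac hT\Big)^{1/(2\kappa)}, \tag{7}$$

$$\mathbb E\exp\Big(-\frac{\|S\|^2}{2h}\Big)+72\kappa^2\chi(e)\ge\frac12\Big(\frac h{h+T}\Big)^{\kappa/2}. \tag{8}$$

*Then (2) and (3) hold with $K_0$ depending only on $\kappa$.*

*Proof.* For $\varepsilon'\le1$, condition (2) follows from (7) with $h=\varepsilon'T$ and Markov's inequality. For $\varepsilon'>1$ it is trivial.

For (3), take $h=\delta\varepsilon^\kappa T$ and $y=\varepsilon T/h=\varepsilon^{1-\kappa}/\delta\ge1/\delta$. Then

$$(h/T)^{1/(2\kappa)-\kappa/2}=\delta^{-(\kappa^2-1)/(2\kappa)}\varepsilon^{-(\kappa^2-1)/2}\le y^{(\kappa+1)/2}.$$

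By (7) at $2h$, the event $\{\|S\|^2>\varepsilon T\}$ contributes to the expectation in (8) at most

$$\exp(-y/4)\,\mathbb E\exp\big(-\|S\|^2/(4h)\big)\le3y^{(\kappa+1)/2}\exp(-y/4)\,(h/T)^{\kappa/2}.$$

Choose $\delta$ so that $3y^{(\kappa+1)/2}\exp(-y/4)\le2^{-\kappa/2}/4$ for all $y\ge1/\delta$. As $h\le T$, inequality (8) yields

$$\mathbb P(\|S\|^2\le\varepsilon T)+72\kappa^2\chi(e)\ge\tfrac14(\delta/2)^{\kappa/2}\varepsilon^{\kappa^2/2}.\qquad\square$$

For $h>0$ and real $t\in[0,T]$, put $\Theta=h+T-t$ and $\Lambda=\|x\|^2+6\kappa\Theta$. Define the following bounded functions of $(t,x)$:

$$F=\Big(\frac h\Theta\Big)^{1/(2\kappa)}\exp\Big(-\frac{\|x\|^2}{2\kappa\Theta}\Big),\qquad G=\Big(\frac h\Theta\Big)^{\kappa/2}\exp\Big(-\frac{\|x\|^2}{2\Theta}\Big),$$

$$f=\|Px\|^2/\Lambda,\qquad H=G+72\kappa^2f .$$

Write $\mathcal L_y=\partial_t+\frac12\partial_y^2$, where $\partial_y$ is the derivative in $x$ along the vector $y$.

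**Lemma 3.** *If $1\le\|y\|^2\le\kappa$, then $\mathcal L_yF\le0\le\mathcal L_yH$.*

*Proof.* Differentiation gives

$$\frac{\mathcal L_yF}{F}=\frac{1-\|y\|^2}{2\kappa\Theta}+\frac{(x^\top y)^2-\kappa\|x\|^2}{2\kappa^2\Theta^2}\le0,$$

$$\frac{\mathcal L_yG}{G}=\frac{\kappa-\|y\|^2}{2\Theta}-\frac{\|x\|^2-(x^\top y)^2}{2\Theta^2}.$$

Since $\|y\|\ge1$, the quantity $\|x\|^2-(x^\top y)^2$ is at most the squared distance from $x$ to the line $\mathbb Ry$. The distance from $e$ to that line is $\|Py\|/\|y\|$. Writing $x=(x^\top e)e+Px$, we see that the distance from $x$ is at most $\|x\|\|Py\|+\|Px\|$.

With $q=\|x\|^2/\Theta$, we also have

$$G\Lambda^2/\Theta^2\le(q+6\kappa)^2\exp(-q/2)\le36\kappa^2.$$

Using $\|x\|^2\le\Lambda$, we conclude that

$$\mathcal L_yG\ge-\frac{G}{\Theta^2}\big(\|x\|^2\|Py\|^2+\|Px\|^2\big)\ge-36\kappa^2\Big(\frac{\|Py\|^2}\Lambda+\frac{\|Px\|^2}{\Lambda^2}\Big).$$

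On the other hand,

$$\mathcal L_yf=\frac1\Lambda\Big\|Py-\frac{2x^\top y}{\Lambda}Px\Big\|^2+(6\kappa-\|y\|^2)\frac{\|Px\|^2}{\Lambda^2}\ge\frac{\|Py\|^2}{2\Lambda}+\kappa\frac{\|Px\|^2}{\Lambda^2}.$$

Here we used $\|a-a'\|^2\ge\|a\|^2/2-\|a'\|^2$ and $(x^\top y)^2\le\kappa\Lambda$. The last two displays give $\mathcal L_yH\ge0$. □

*Proof of Theorem 2.*

**The deviation parameter.** Take $S=\sigma S_\sigma$. By (1), conditions (2) and (3) hold for every $\varepsilon\in(0,1]$, with $\kappa=1$ and a universal $K_0$.

**The mean parameter.** Take $S=(\sigma/c)\Pi S_\mu$. Projection does not increase variance, so $\mathbf{Var}[(R-b)S]\le\sigma^2V_\mu(b)/c^2$.

Realize $\xi_t=\Xi_t-\Xi_{t-1}$, where $\Xi$ is a standard Brownian motion. Generate the initial state and the transitions from random variables independent of $\Xi$, and include these variables in the filtration at time zero. Then $s_t$ is known at time $t-1$, and $S=Z_T$, where

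$$Z_t=\int_0^tc^{-1}\Pi\phi(s_{\lceil t'\rceil})\,d\Xi_{t'} .$$

The integrand has squared norm in $[1,\kappa]$. By Itô's formula and Lemma 3, the bounded process $F(t,Z_t)$ is a supermartingale and the bounded process $H(t,Z_t)$ is a submartingale.

Compare times $0$ and $T$, and note that $\mathbb Ef(T,S)\le\chi(e)$. This gives (7) and (8) for every $h>0$, even without the factors $2$ and $1/2$. Lemma 2 then gives (2) and (3) for every $\varepsilon\in(0,1]$.

**Choice of $m$.** In both cases, for $m\in(0,T]$, let $\mathcal G$ be generated by the trajectory up to and including $s_{T-\lceil m\rceil+1}$. It determines all but the last $\lceil m\rceil$ terms of $R$. The remaining $\lceil m\rceil$ increments of $S$ are martingale differences, each with conditional second moment at least $1$. So $\mathbb E[\|S\|^2\mid\mathcal G]\ge m$, and (4) holds with $w=w(m)$.

Take $m=m_\kappa(v)/(2K_1)^{2\kappa}$. For $m<m'<m_\kappa(v)$, monotonicity gives $w(m)^2(m'/T)^{1/(2\kappa)}\le v$. Letting $m'\uparrow m_\kappa(v)$, we get

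$$K_1w(m)^2(m/T)^{1/(2\kappa)}\le v/2.$$

Hence (4) implies $V\ge vm(m/T)^\lambda/(2K_1)$, which proves both bounds.

If $b$ depends on $s_1$, apply (4) conditionally on $s_1$ and take expectations. The total variance of the estimator is at least its expected conditional variance, so the same choice of $m$, with $\mathbb E[\mathbf{Var}(R\mid s_1)]$ in place of $v$, completes the proof. □

## C Proof of Theorem 3

*Proof.* Take the constants large enough compared with those of Theorem 2. The first condition then gives $V_\theta^*\ge V_\sigma^*>44U_\tau$, and the second gives $V_\mu^*>4U_\eta$. The claims follow from Theorem 1. □

## D Proof of Theorem 4

*Proof.* Let the state record the time, all previous actions, and one fair coin tossed at the start. Choose $i_0$ with $\tau_{i_0}=\tau_0$, and let $\phi$ be constantly $c$ times the $i_0$-th coordinate vector.

We specify the discounted rewards, with the $t$-th one in $[0,\Delta_t]$. The first is zero. The event $a_1=a_2$ has probability one under PGPE and zero under REINFORCE. From step $2$ on, we may therefore prescribe the rewards separately for the two methods.

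**Rewards when $a_1\ne a_2$.** The variables $\xi_t$ can be computed from the actions. Let $Z_j=\sum_{t\le j}\xi_t$ for the first MDP, and $Z_j=\sum_{t\le j}(\xi_t^2-1)$ for the second.

Given $m\in(0,T]$, put $j=T-\lceil m\rceil+1$. Let $E$ be the event that $|Z_j|\le\sqrt m$ and the coin shows heads. By (1), its probability $p$ satisfies $\sqrt{m/T}/K\le p\le1/2$.

On $E$, pay $\vartheta\Delta_t$ at every step $t\ge\max\{j,2\}$, where $\vartheta\in[0,1]$. Pay nothing otherwise. Then $R=\vartheta w'1_E$ with $w'\ge w(m)/3$, and $\mathbf{Var}(R)=\vartheta^2w'^2p(1-p)$. So, for a universal $k_0\in(0,1]$, we can choose $\vartheta$ to make $\mathbf{Var}(R)=v$ whenever

$$v\le k_0\,w(m)^2\sqrt{m/T}. \tag{9}$$

The variable $Z_T-Z_j$ is centered and independent of $(Z_j,1_E)$. Its variance is at most $2(T-j)\le2m$. Therefore

$$\mathbf{Var}(RZ_T)\le\mathbb E[R^2Z_T^2]\le3m\,\vartheta^2w'^2p\le6mv .$$

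Take $m=\min\{T,2m_1(v)/k_0^2\}$. If $m=T$, then (9) holds because $v\le W^2/K$. Otherwise $2m_1(v)\le m<T$, and the definition of $m_1(v)$ gives

$$k_0w(m)^2\sqrt{m/T}\ge w(2m_1(v))^2\sqrt{2m_1(v)/T}>v.$$

This proves the bounds for REINFORCE, using $b=0$.

**Rewards when $a_1=a_2$.** The variable $z_{i_0}$ can be computed from $a_1$. Pay $\Delta_t$ at each step $t\ge2$ if $E'=\{|z_{i_0}|>x\}$ occurs, and nothing otherwise. Then $R=W'1_{E'}$ with $W'=W-\Delta_1\ge W/3$.

Choose $x$ so that $p'=\mathbb P(E')\le1/2$ and $W'^2p'(1-p')=\tilde v$. Then $p'\le18\tilde v/W^2\le18/K$. Since $x^2\sim2\log(1/p')$ as $p'\to0$, we have $x^2-1\ge L/2$ when $K$ is large.

Let $\zeta=z_{i_0}$ for the first MDP and $\zeta=z_{i_0}^2-1$ for the second. Put $I=\mathbb E[\zeta^21_{E'}]$. Minimization over $b$ and the Cauchy–Schwarz inequality give, respectively,

$$\mathbb E[(R-b)^2\zeta^2]\ge W'^2I\,(1-I/\mathbb E\zeta^2),\qquad(\mathbb E[(R-b)\zeta])^2=(\mathbb E[R\zeta])^2\le W'^2p'I .$$

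We have $\mathbb E\zeta^2\ge1$, and $I+p'\le1/2$ for large $K$. Thus $\mathbf{Var}[(R-b)\zeta]\ge W'^2I/2$. This is at least $\tilde vL/4$ in the first case and $\tilde vL^2/8$ in the second.

Each coordinate $i\ne i_0$ of the score is independent of $R$ and contributes at least $\tilde v/\tau_i^2$. Summing over coordinates gives $V_\eta^*\ge U_\eta/16$ and $V_\tau^*\ge U_\tau/16$, respectively. □

## E Proof of Theorem 5

*Proof.* Let $S$ be $\sigma S_\mu$ or $\sigma S_\sigma$. Split it as $S=S'+S''$, where $S'$ contains the first $n$ increments. Let $\mathcal G$ be generated by $s_1,a_1,\dots,s_n,a_n$. By orthogonality of martingale differences,

$$\mathbb E\|S'\|^2=D_n,\qquad\mathbb E[S''\mid\mathcal G]=0,\qquad q:=\mathbb E[\|S''\|^2\mid\mathcal G]\ge C_T-C_n .$$

The first $n-1$ rewards are $\mathcal G$-measurable. So, for $Y=R-b$, there is a $\mathcal G$-measurable $A$ with $|Y-A|\le\omega/2$. Write

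$$YS=AS'+AS''+(Y-A)S. \tag{10}$$

**The lower bound.** The first term of (10) is $\mathcal G$-measurable. The triangle inequality for conditional standard deviations gives

$$\mathbf{Var}(YS\mid\mathcal G)^{1/2}\ge|A|\sqrt q-\tfrac\omega2\big(\|S'\|+\sqrt q\big).$$

Therefore

$$\mathbf{Var}(YS\mid\mathcal G)^{1/2}+\tfrac\omega2\|S'\|\ge(|A|-\omega/2)_+\sqrt{C_T-C_n}.$$

Take $L^2$ norms. We have $\mathbb E[\mathbf{Var}(YS\mid\mathcal G)]\le\mathbf{Var}(YS)$ and

$$\|(|A|-\omega/2)_+\|_{L^2}\ge\|Y\|_{L^2}-\omega\ge\sqrt v-\omega .$$

This proves the finite-horizon bound.

In the discounted case, the return converges uniformly, so $v\to v_\infty$. Also $\omega=O(\gamma^n)$ uniformly in $T$. Divide the bound by $\sqrt{C_T}$, let $T\to\infty$, and then let $n\to\infty$. This gives both lower limits.

**The upper bound for the deviation parameter.** Take $b=\mathbb ER$. Then $|A|\le2W$ and $\|A\|_{L^2}\le\sqrt v+\omega/2$. By (10),

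$$\|YS\|_{L^2}\le2W\sqrt{2n}+(\sqrt v+\omega)\sqrt{2T}.$$

Since $W$ is bounded in $T$, the same two limits give $\limsup_T\sigma^2V_\sigma^*/T\le2v_\infty$.

Finally, if $v_\infty=0$, let $b$ be the almost sure value of the infinite-horizon return. Then $|R-b|=O(\gamma^T)$, and $V_\sigma^*=O(T\gamma^{2T})\to0$. □

## F Proof of Theorem 6

*Proof.* The upper bound follows from the midpoint baseline and $\mathbb E\|S_\theta\|^2\le\kappa c^2T$.

For the lower bound, put $Z_t=c^{-1}\sum_{j\le t}\psi_j$ and $S=Z_T$. Let $\delta$ and $K_0$ be given by Lemma 2, and $K_1$ by Lemma 1. All three depend only on $\kappa$. Set $m=T(u/(2K_1))^{2\kappa}$, so that $\varepsilon=m/(4T)$ does not depend on $T$. We verify (7) and (8) by Taylor expansion in place of Itô's formula.

For $\Phi\in\{F,H\}$, we have

$$|\partial_t^2\Phi|\le K_\kappa h^{-2},\qquad|\partial_y^3\Phi|\le K_\kappa\|y\|^3h^{-3/2}.$$

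The first bound follows by direct differentiation, since $\Theta\ge h$. For the second, restrict to a unit-speed line. There $F$ and $G$ are Gaussian functions of height at most $1$ and variance at least $h$. The numerator and denominator of $f$ are quadratics bounded by $\Lambda$. Their first derivatives are bounded by $2\sqrt\Lambda$ and their second derivatives by $2$. Since $\Lambda\ge h$, the quotient rule gives the claim.

The conditional covariance of $\psi_t/c$ has trace in $[1,\kappa]$. By its spectral decomposition, it is a convex combination of matrices $yy^\top$ with $1\le\|y\|^2\le\kappa$. Expand at $(t,Z_{t-1})$. The conditional mean of $\Phi(t,Z_t)-\Phi(t-1,Z_{t-1})$ is then a convex combination of the values $\mathcal L_y\Phi(t,Z_{t-1})$, up to an error of at most $K_\kappa(h^{-2}+Mh^{-3/2})$. Summing over $t$ and applying Lemma 3,

$$\mathbb EF(T,S)\le F(0,0)+\mathcal E,\qquad\mathbb EH(T,S)\ge H(0,0)-\mathcal E,$$

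where $\mathcal E=K_\kappa T(h^{-2}+Mh^{-3/2})$.

Uniformly over $h\in[\delta\varepsilon^\kappa T,2T]$, the error $\mathcal E$ tends to zero as $T\to\infty$, while $F(0,0)$ and $H(0,0)$ stay bounded away from zero. Thus (7) and (8) hold for $T\ge T_0(u,\kappa,M)$, and Lemma 2 gives (2) and (3).

Apply Lemma 1 with trivial $\mathcal G$ and $w=W$, which is allowed because $\mathbb E\|S\|^2\ge T\ge m$. Our choice of $m$ gives $K_1W^2(m/T)^{1/(2\kappa)}=uW^2/2\le v/2$. Therefore

$$\frac{V_\theta^*}{c^2}\ge\frac{vT}{2K_1}\Big(\frac mT\Big)^{1+\lambda}.$$

Since $2\kappa(1+\lambda)=\kappa^3+2\kappa-1$, the theorem follows. □
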